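\documentclass[oneside,a4paper]{article}

\usepackage{amsthm,amsmath,amssymb,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\top}{\mathsf{T}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Hom}{\operatorname{Hom}}

\begin{document}

\begin{center}
	{\Large The Number of Continuously Constructed Matrices\\[1mm]
	Needed for Unique Joint Diagonalization}\\[4mm]
	Claude. Autonomous unpublished manuscript \\[9mm]
\end{center}

\begin{abstract}
Matrix Joint Diagonalization (MJD) solves a Blind Source Separation (BSS)
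problem only if the matrices built from the observations have an essentially
unique joint diagonalizer. We ask how many matrices, besides the covariance
matrix, guarantee this for \emph{every} invertible mixture of $m$ independent
complex sources with non-zero kurtoses. The matrices may depend on the
distribution of the observations in any continuous way. For Hermitian matrices,
the least number is exactly the least dimension of a Euclidean space in which
the projective space $\CP^{m-1}$ embeds, which is $4m-O(\log m)$. If complex
symmetric matrices are admitted as well, it is $2m-O(\log m)$, and exactly
$2m-2$ for $m=3,5,9,17,\ldots$. Closed form solutions are more costly. A list of
continuously constructed pseudo-uncorrelating transforms, one of which always
succeeds, needs more than $(m-1)(2m-1)/3$ entries, and $m(m-1)+1$ entries
suffice. These are worst case bounds, which randomized or discontinuous
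constructions can evade.
\end{abstract}

\begin{center}
	\textbf{\small{Index Terms}} \\[2mm]
	Joint diagonalization, complex Blind Source Separation (BSS), lower bounds,
	pseudo-uncorrelating transform, embeddings of projective spaces.
\end{center}

\section{Introduction}
\label{sec:01}

A tensorial method for Blind Source Separation (BSS) has two stages. It first
computes a few matrices from the observations, and then diagonalizes them
jointly. The second stage is well understood. Extending the real case treated by
Afsari \cite{afsari}, Kleinsteuber and Shen \cite{ks} characterized when a set
of Hermitian and complex symmetric matrices has an essentially unique joint
diagonalizer. They also gave a closed form solution for one matrix of each kind.
This Pseudo-Uncorrelating Transform (PUT) generalizes the Strong Uncorrelating
Transform (SUT), cf.\ \cite{ek}.

These results test a given set of matrices, and two matrices can pass the test.
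They leave open whether a small set can be \emph{designed} to pass it. The
mixing matrix is unknown at the time of the design, and so we ask:
\emph{How many matrices must be constructed, if their joint diagonalizer is to
be essentially unique for every mixing matrix?}

For sources with non-zero kurtoses, the $m^2$ slices of the whitened
fourth-order cumulant tensor are enough. The JADE algorithm \cite{jade} replaces
them by $m$ eigenmatrices, whose choice is ambiguous when kurtoses coincide.
Methods that use two affine equivariant matrices cannot separate identically
distributed sources, cf.\ \cite{oja}. One may give up equivariance, for instance
by taking a random combination of slices or a Hessian of the second
characteristic function at a random point, cf.\ \cite{yeredor,gvx,hk}. For each
fixed mixture, two matrices then suffice with probability one. This suggests
that a clever data-dependent choice might make a few matrices work for all
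mixtures at once.

We show that no continuous choice does. With the covariance matrix given for
free, the least number of Hermitian matrices equals the embedding dimension of
$\CP^{m-1}$, which is close to $4m$. Complex symmetric matrices reduce the count
to about $2m$ and no further. If the matrices are to be processed in pairs, as
in PUT, then the number of pairs is of order $m^2$.

The closest earlier results known to us concern quantum tomography and phase
retrieval. Heinosaari, Mazzarella and Wolf \cite{hmw} observed that fixed linear
measurements which distinguish all pure states embed $\CP^{m-1}$ in Euclidean
space, so that non-embedding theorems such as \cite{ah} bound their number. See
also \cite{wx}. Their argument carries over to fixed Hermitian slices of the
cumulant tensor, because the diagonal entry that belongs to a source is then a
function of its own column of the mixing matrix. In our setting this entry may
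depend on all columns, and a construction defines no map on $\CP^{m-1}$ at all.
We prove that, for Hermitian matrices, this freedom saves nothing. We also treat
mixtures of the two congruence types, and lists of two-matrix problems.

The topological tools are classical. We use Haefliger's embedding theorem
\cite{haefliger}, an integrality argument in the manner of Atiyah and Hirzebruch
\cite{ah}, and the transfer for the normalizer of a maximal torus, which Becker
and Gottlieb \cite{bg} applied to the Adams conjecture. Bounding the complexity
of an algorithm by cohomology goes back to Smale \cite{smale}. A model for our
first theorem is the identity between the complexity of motion planning in real
projective spaces and their immersion dimension \cite{fty}.

Section~\ref{sec:02} describes the model and the admitted constructions.
Section~\ref{sec:03} states the bounds. Section~\ref{sec:04} gives the
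constructions behind the upper bounds and discusses existing methods.

\section{Complex BSS and the Construction of Matrices}
\label{sec:02}

\subsection{Notations}

Transpose, Hermitian transpose and complex conjugate are written
$(\cdot)^\top$, $(\cdot)^\hop$ and $(\cdot)^*$. The invertible and the unitary
$(m\times m)$-matrices form the groups $Gl(m)$ and $U(m)$. The group
$\mathcal G(m)$ consists of the products of an invertible diagonal matrix and a
permutation matrix, and $N(m):=\mathcal G(m)\cap U(m)$. Throughout,
\[
	m\ge2 \qquad\text{and}\qquad n:=m-1 .
\]
We write $\alpha(n)$ for the number of ones in the binary expansion of $n$, so
that $\alpha(n)\le\log_2m$. The least $h$ for which $\CP^n$ embeds smoothly in
$\R^h$ is $\emb(n)$. We have $\emb(1)=3$, and Milgram's construction
\cite{milgram}, in the form given in \cite{hmw}, shows
\begin{equation}
\label{eq:milgram}
	\emb(n)\le
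	\begin{cases}
		4n-\alpha(n) & \text{for even } n\ge2,\\
		4n-\alpha(n)-1 & \text{for odd } n\ge3.
	\end{cases}
\end{equation}

\subsection{Complex Linear BSS Model}

We observe $\vec w=A\vec s$ with an unknown
$A=[\vec a_1,\ldots,\vec a_m]\in Gl(m)$. The model is called \emph{admissible}
if the sources $s_1,\ldots,s_m$ are independent, with zero mean, unit variance,
finite fourth moments, and kurtoses
\[
	\kappa_j:=\cum(s_j,s_j^*,s_j,s_j^*)\neq0 .
\]
Every admissible model is identifiable, cf.\ \cite{ek}, and its covariance
matrix is $C_{\vec w}=AA^\hop$. Samples at different times are taken to be
independent, so that the distribution of $\vec w$ is all that can be learned.
Lower bounds for this class hold for every larger class of signals.

\subsection{Uniqueness of the Joint Diagonalizer}

Consider $h$ Hermitian and $q$ complex symmetric matrices
\begin{equation}
\label{eq:form}
	H_i=A\Omega'_iA^\hop\quad(i=1,\ldots,h),\qquad
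	S_i=A\Omega_iA^\top\quad(i=1,\ldots,q),
\end{equation}
with diagonal $\Omega'_i$ and $\Omega_i$. A \emph{joint diagonalizer} is a
matrix $X\in Gl(m)$ for which all $X^\hop H_iX$ and $X^\hop S_iX^*$ are
diagonal. It is \emph{essentially unique} if every joint diagonalizer satisfies
$X^\hop A\in\mathcal G(m)$. The vectors $\vec\omega'_k\in\R^h$ and
$\vec\omega_k\in\C^q$ collect the $k$-th diagonal entries of the $\Omega'_i$ and
of the $\Omega_i$. We need two forms of the uniqueness results of \cite{ks}.

\begin{lemma}
\label{lem:cov}
The joint diagonalizer of $C_{\vec w}$ and the matrices \eqref{eq:form} is
essentially unique if and only if there are no $k\neq l$ and $\zeta\in\C$ with
$|\zeta|=1$, $\vec\omega'_k=\vec\omega'_l$ and $\vec\omega_k=\zeta\vec\omega_l$.
\end{lemma}

\begin{lemma}[{\cite[Theorems~1 and~2]{ks}}]
\label{lem:pair}
Let two matrices of the form \eqref{eq:form} be given, with diagonal factors
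$\operatorname{diag}(x_1,\ldots,x_m)$ and $\operatorname{diag}(y_1,\ldots,y_m)$.
Put
\begin{equation}
\label{eq:delta}
	\delta_{kl}:=
	\begin{cases}
		x_ky_l-x_ly_k & \text{if they have the same congruence type},\\
		|x_k||y_l|-|x_l||y_k| & \text{otherwise}.
	\end{cases}
\end{equation}
Their joint diagonalizer is essentially unique if and only if $\delta_{kl}\neq0$
for all $k\neq l$.
\end{lemma}

\subsection{Construction Rules}

The following definition covers the first stage of a tensorial method.

\begin{definition}[Rule]
A \emph{rule of type $(h,q)$} assigns to the distribution of $\vec w$, in every
admissible model, matrices $H_1,\ldots,H_h$ and $S_1,\ldots,S_q$ such that
\begin{enumerate}[(i)]
	\item they have the form \eqref{eq:form};
	\item for fixed source distributions, they depend continuously on $A$.
\end{enumerate}
The rule is \emph{universal} if, in every admissible model, these matrices
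together with $C_{\vec w}$ have an essentially unique joint diagonalizer.
\end{definition}

Neither linearity nor equivariance is required, and the computational cost is
not limited. A rule may use cumulants of any order, and it may combine them with
weights that depend continuously on the data. A non-Hermitian matrix
$A\Omega A^\hop$ is equivalent to two Hermitian ones, and is counted as such.

\begin{definition}[List]
A \emph{list of length $k$} is a rule whose $2k$ matrices are grouped into $k$
pairs. The covariance matrix may occur in any of them. The list is
\emph{universal} if, in every admissible model, at least one of the pairs has an
essentially unique joint diagonalizer.
\end{definition}

\section{The Number of Matrices Needed for Uniqueness}
\label{sec:03}

This section contains the three main results. All proofs are collected in the
appendix. We begin with purely Hermitian rules, for which the answer is exact.

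\begin{theorem}
\label{thm:herm}
A universal rule of type $(h,0)$ exists if and only if $h\ge\emb(m-1)$.
\end{theorem}

Thus the design problem for Hermitian matrices is equivalent to the embedding
problem for complex projective spaces. Next we admit complex symmetric matrices.
Up to a logarithmic term, each of them is worth two Hermitian matrices and no
more.

\begin{theorem}
\label{thm:mixed}
(a) Every universal rule of type $(h,q)$ satisfies
\begin{equation}
\label{eq:mixed}
	\lceil h/2\rceil+q\ \ge\
	\begin{cases}
		2n-\alpha(n)+1 & \text{if } qn \text{ is even},\\
		2n-\alpha(n) & \text{if } qn \text{ is odd}.
	\end{cases}
\end{equation}
(b) A universal rule of type $(0,2n)$ exists.
\end{theorem}

Together with \eqref{eq:milgram}, the two theorems give the following values.

\begin{corollary}
\label{cor:values}
The least number of Hermitian matrices in a universal rule of type $(h,0)$ is
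$4m-O(\log m)$. For $r\ge1$, it equals $4m-5$ if $m=2^r+1$, and $4m-7$ if
$m=2^r+2$. The least value of $h+q$ over all universal rules lies between
$2m-2-\alpha(m-1)$ and $2m-2$. It equals $2m-2$ if $m=2^r+1$ with $r\ge1$.
\end{corollary}

Finally, we turn to lists. Here a single pair has to distinguish all sources
from each other, and the count becomes quadratic. Define
\begin{equation}
\label{eq:beta}
	\beta(m):=\sum_{i=1}^{\lfloor m/2\rfloor}\beta_i,\qquad
	\beta_i:=2^{\lceil\log_2(m-2i+2)\rceil+1}-2 .
\end{equation}

\begin{theorem}
\label{thm:list}
(a) Let a universal list consist of $k_1$ pairs that contain a Hermitian matrix
and $k_2$ pairs of complex symmetric matrices. Then
\begin{equation}
\label{eq:list}
	k_1+2k_2\ >\ \beta(m)\ \ge\ \tfrac13(m-1)(2m-1).
\end{equation}
(b) There is a universal list of length $m(m-1)+1$ in which each pair consists
of $C_{\vec w}$ and a complex symmetric matrix.
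\end{theorem}

\begin{remark}
The lower bounds use only unitary mixtures of $m$ independent sources that are
uniformly distributed on the unit circle. Hence they remain valid if the source
distribution is known in advance and the mixing matrix is perfectly conditioned.
\end{remark}

\section{Applications to Complex BSS}
\label{sec:04}

\subsection{Constructions from Fourth-Order Cumulants}

The upper bounds are attained by rules that use only second- and fourth-order
statistics. Let $\vec v:=C_{\vec w}^{-1/2}\vec w$ be the whitened observations.
Their mixing matrix $U:=C_{\vec w}^{-1/2}A$ is unitary. Denote its columns by
$\vec u_j$, and put $P_j:=\vec u_j\vec u_j^\hop$. As in \cite{jade}, the
fourth-order cumulants define a linear operator on $\C^{m\times m}$,
\begin{equation}
\label{eq:Q}
	\mathcal Q(M)_{ab}:=\sum_{c,d}\cum(v_a,v_b^*,v_c^*,v_d)M_{cd},\qquad
	\mathcal Q(M)=\sum_{j=1}^m\kappa_j\tr(P_jM)P_j .
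\end{equation}
Its rank is $m$ in every admissible model. Therefore the orthogonal projector
onto its range,
\begin{equation}
\label{eq:Pi}
	\Pi(M)=\sum_{j=1}^m\tr(P_jM)P_j ,
\end{equation}
is a continuous function of the cumulants. Fix a basis $E_1,\ldots,E_{m^2}$ of
the Hermitian matrices. The matrices $\Pi(E_\nu)$ commute, so they can be
substituted into polynomials. Let $\vec e_1,\ldots,\vec e_m$ be the standard
basis of $\C^m$.

\begin{center}
\begin{tabular}{p{0.94\columnwidth}}
\toprule
\vspace*{-4mm}
\begin{algorithm}\label{algo:01}
Construction of $H_1,\ldots,H_h$ and $S_1,\ldots,S_q$
\end{algorithm}\\[-3mm]
\midrule
Parameters: real polynomials $\phi_1,\ldots,\phi_h$ in $m^2$ variables, and
complex symmetric matrices $Z_1,\ldots,Z_q$.\\[1mm]
Step 1: Whiten the observations and compute $\mathcal Q$ and $\Pi$;\\[1mm]
Step 2: Put
$H_i:=C_{\vec w}^{1/2}\,\phi_i\big(\Pi(E_1),\ldots,\Pi(E_{m^2})\big)\,C_{\vec w}^{1/2}$;\\[1mm]
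Step 3: Put
$(\widetilde S_i)_{ab}:=\sum_{c,d}\Pi(\vec e_d\vec e_b^\top)_{ac}(Z_i)_{cd}$ and
$S_i:=C_{\vec w}^{1/2}\widetilde S_i\,(C_{\vec w}^{1/2})^\top$.\\[1mm]
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:upper}
Algorithm~\ref{algo:01} defines a rule. Moreover:
\begin{enumerate}[(i)]
	\item If $h\ge\emb(n)$ and $q=0$, it is universal for suitable
	$\phi_1,\ldots,\phi_h$.
	\item If $h=0$ and $q=2n$, it is universal for almost all $Z_1,\ldots,Z_q$.
	\item If $q=m(m-1)+1$, then for almost all $Z_1,\ldots,Z_q$ the pairs
	$(C_{\vec w},S_i)$ form a universal list. In every admissible model, the
	successful pair can be chosen with an invertible $S_i$.
\end{enumerate}
\end{lemma}

\subsection{Consequences for Existing Methods}

Corollary~\ref{cor:values} limits the compression of cumulant matrices. Since
$\emb(m-1)>m$, the $m$ Hermitian eigenmatrices of JADE cannot be selected
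continuously, and no other continuous choice of $m$ Hermitian matrices can
replace them in all admissible models.

Theorem~\ref{thm:list} limits the algebraic solutions of \cite{ks}. The passage
from SUT to PUT allows one to exchange a pair that fails for another pair. The
theorem tells how many pairs have to be kept in reserve.

\begin{corollary}
\label{cor:put}
Let $k$ PUTs be computed from the pairs of a list. If $k\le\beta(m)$, there is
an admissible model in which none of these pairs determines the mixing matrix.
The least $k$ for which this can be avoided is of order $m^2$, and it equals
$m(m-1)+1$ for $m=2,3,5$.
\end{corollary}

The corollary holds regardless of how one decides afterwards which PUT to use.
Some values are listed below. In the first two rows the covariance matrix is not
counted.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of sources $m$ & $3$ & $5$ & $9$ & $17$\\
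\midrule
Hermitian matrices only & $7$ & $15$ & $31$ & $63$\\
Hermitian and complex symmetric matrices & $4$ & $8$ & $16$ & $32$\\
PUTs & $7$ & $21$ & $65$ to $73$ & $217$ to $273$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Our bounds are compatible with the success of random constructions. For a fixed
model, almost every $Z_1$ makes $(C_{\vec w},S_1)$ a successful pair. However,
once $Z_1$ has been drawn, there is a model for which this pair fails.
\end{remark}

\section{Conclusions}
\label{sec:05}

Two matrices can have a unique joint diagonalizer, but a continuous construction
that guarantees uniqueness for all admissible mixtures needs about $2m$
matrices, about $4m$ if they are Hermitian, and on the order of $m^2$ pairs if
it relies on two-matrix solutions. The Hermitian count is exactly $\emb(m-1)$,
although this number is not known for every $m$. We have determined the mixed
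count only up to $\alpha(m-1)$ in general, and our bounds for the number of PUTs
differ by a factor of at most $3/2+o(1)$.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:cov}}

Let $X$ be a joint diagonalizer and $B:=X^\hop A$. As $BB^\hop$ is diagonal, we
may scale the columns of $X$ so that $B$ is unitary. Then the matrices
$B\Omega'_iB^\hop$ and
$B\Omega_i\Omega_j^*B^\hop=(B\Omega_iB^\top)(B\Omega_jB^\top)^*$ are diagonal.
If no pair $(k,l)$ as in the lemma exists, the joint eigenvalues
$(\vec\omega'_k,\vec\omega_k\vec\omega_k^\hop)$ are distinct, and hence
$B\in\mathcal G(m)$. If such a pair exists, we multiply $\vec a_l$ by a phase
factor so that $\zeta=1$. Every real rotation $B$ of the $(k,l)$-plane then
gives a joint diagonalizer. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

For a rank one projector $P$, write $\phi(P)\in\R^h$ for the value of
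$(\phi_1,\ldots,\phi_h)$ at the point $(\tr(PE_\nu))_\nu$. By \eqref{eq:Pi} we
have $\widetilde S_i=\sum_jP_jZ_iP_j^\top$, and the output has the form
\eqref{eq:form} with
\[
	\vec\omega'_j=\phi(P_j),\qquad
	\vec\omega_j=\big(\vec u_j^\hop Z_i\vec u_j^*\big)_{i=1}^q .
\]
It depends continuously on $A$, so the algorithm defines a rule.

(i) Identify $\CP^n$ with the set of rank one projectors. An embedding in $\R^h$
takes different values at any two orthogonal projectors. Such pairs form a
compact set, so a sufficiently close polynomial approximation $\phi$ has the
same property. Lemma~\ref{lem:cov} applies.

(ii) Suppose that the rule is not universal. We absorb the factor $\zeta$ of
Lemma~\ref{lem:cov} into one of the two columns, and obtain orthonormal vectors
$\vec x,\vec y$ with $\vec x^\hop Z_i\vec x^*=\vec y^\hop Z_i\vec y^*$ for all
$i$. For given $\vec x,\vec y$, these are $2q=4m-4$ independent real linear
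conditions on $(Z_1,\ldots,Z_q)$. The conditions do not change if both vectors
are multiplied by the same phase factor. Orthonormal pairs modulo this factor
form a manifold of dimension $4m-5$. Hence the bad parameters lie in a
semialgebraic set of positive codimension.

(iii) Call $Z$ bad for $U$ if one of the numbers $|\vec u_j^\hop Z\vec u_j^*|$
is zero or two of them coincide. The bad matrices form a proper real algebraic
set, which depends only on $(P_1,\ldots,P_m)$. These tuples form a manifold of
dimension $m(m-1)<q$. Hence the parameters for which all $Z_i$ are bad for a
common $U$ again lie in a semialgebraic set of positive codimension. If $Z_i$ is
not bad, then $S_i$ is invertible and Lemma~\ref{lem:cov} applies to
$(C_{\vec w},S_i)$. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}
\label{app:mixed}

Part (b) is Lemma~\ref{lem:upper}(ii). We prove (a). Appending zero matrices
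preserves universality, so the second case of \eqref{eq:mixed} follows from the
first. Let $qn$ be even, and put $g:=\lceil h/2\rceil$.

\medskip\noindent\emph{The test family.}
Let the sources be uniformly distributed on the unit circle, so that
$\kappa_j=-1$, and let $A=U\in U(m)$. The distribution of $U\vec s$ depends only
on the coset $U\,N(m)$. Thus the output of the rule is a continuous function of
this coset. The vectors
\begin{equation}
\label{eq:labels}
	\vec\omega'_k(U)=\big(\vec u_k^\hop H_i\vec u_k\big)_i,\qquad
	\vec\omega_k(U)=\big(\vec u_k^\hop S_i\vec u_k^*\big)_i
\end{equation}
are therefore continuous in $U$, and they are permuted along with the columns.
Multiplying $\vec u_k$ by a phase factor $z$ multiplies $\vec\omega_k$ by
$z^{-2}$ and changes nothing else. By Lemma~\ref{lem:cov}, the function
\begin{equation}
\label{eq:f}
	f(U):=\big(\vec\omega'_1-\vec\omega'_2,\ \vec\omega_1-\vec\omega_2\big)
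	\in\R^h\oplus\C^q\subset\C^g\oplus\C^q
\end{equation}
has no zero.

Let $\Gamma\subset U(2)$ be the group of all matrices $zd$, where $|z|=1$ and
$d$ is a real signed permutation matrix. It has the characters
\[
	\chi(zd):=\text{sign of the permutation underlying }d,\qquad
	\psi(zd):=z^2\chi(zd).
\]
Let $\gamma\in\Gamma$ act on $U(m)$ by
$U\mapsto U\operatorname{diag}(\gamma^{-1},I_{m-2})$. Then $f$ is an equivariant
map to the representation $W:=\chi^{\oplus g}\oplus\psi^{\oplus q}$.

\medskip\noindent\emph{An identity in $K$-theory.}
We use the following facts on equivariant complex $K$-theory over a compact
$\Gamma$-space $Y$, cf.\ \cite{segal}. A complex vector bundle $\xi$ has the
Euler class $e(\xi)=\sum_i(-1)^i\Lambda^i\xi^*$, which is zero if $\xi$ has an
equivariant section without zeros. The pull-back from $K^0_\Gamma(Y)$ to the
sphere bundle of $\xi$ has kernel $(e(\xi))$, and it is onto if
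$K^1_\Gamma(Y)=0$. The $K$-theory of the projective bundle of $\xi$ is a free
$K^*_\Gamma(Y)$-module on the first $\operatorname{rank}\xi$ powers of the
tautological line bundle. In particular, pull-backs to flag bundles are
injective.

Let $V$ be the space of isometries $F:\C^2\to\C^m$, which records the first two
columns of $U$. The function $f$ ignores the phases of the other columns. So it
is defined on the bundle over $V$ of complete flags in $F(\C^2)^\perp$. The
class $e(W)$ vanishes on this bundle, hence on $V$, and hence on
$V\times\CP^1$.

Here $\CP^1$ is the space of lines $L\subset\C^2$. We write $L$ also for the
tautological bundle and $L'$ for its orthogonal complement. The ring
$\mathcal R:=K^0_\Gamma(\CP^1)$ is generated by $L$ and the representations of
$\Gamma$, and $K^1_\Gamma(\CP^1)=0$. An isometry is given by its restrictions to
$L$ and $L'$. This displays $V\times\CP^1$ as an iterated sphere bundle over
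$\CP^1$.

The first stage is the sphere bundle of $\Hom(L,\C^m)$, whose $K^0_\Gamma$ is
$\mathcal R/((1-L)^m)$. Over it we have $L\oplus Q=\C^m$ with a bundle $Q$ of
rank $n$. The second stage is the sphere bundle of $\Hom(L',Q)$. Its Euler class
is $p(L')$, where $p(t):=\sum_i(-t)^i\Lambda^iQ^*$. From
\[
	p(t)(1-tL^{-1})=(1-t)^m=(1-t)^m-(1-L)^m
\]
we obtain $p(L')=L\eta$ with $\eta:=\sum_{i=0}^n(1-L)^i(1-L')^{n-i}$. Therefore
the kernel of $\mathcal R\to K^0_\Gamma(V\times\CP^1)$ is generated by $(1-L)^m$
and $\eta$. Up to a unit, $e(W)$ equals $(1-\chi)^g(1-\psi)^q$. We conclude that
\begin{equation}
\label{eq:ideal}
	(1-\chi)^g(1-\psi)^q=a\,(1-L)^m+b\,\eta
	\qquad\text{for some }a,b\in\mathcal R .
\end{equation}

\medskip\noindent\emph{An integrality condition.}
Let $d_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$d_2=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The element
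$zd_i$ fixes the point of $\CP^1$ given by the eigenline of $d_i$ for the
eigenvalue $1$. Taking its trace on the fibre over this point defines a ring
homomorphism $\epsilon_i:\mathcal R\to\Z[z,z^{-1}]$. We have
\[
	\epsilon_i(L)=z,\qquad \epsilon_i(L')=-z,\qquad
	\epsilon_i(\chi)=(-1)^i,\qquad \epsilon_i(\psi)=(-1)^iz^2,
\]
and thus $\epsilon_i(\eta)=\big((1+z)^m-(1-z)^m\big)/(2z)$. An irreducible
character of $\Gamma$ is a power of $z$ times an irreducible character of the
dihedral group of order eight. The latter takes values $\pm1$ at both $d_1$ and
$d_2$, or it vanishes at both. Hence $\epsilon_1\equiv\epsilon_2\pmod2$ on all
of $\mathcal R$. Applying $\epsilon_1-\epsilon_2$ to \eqref{eq:ideal} gives
\begin{equation}
\label{eq:laurent}
	2^g(1+z^2)^q-0^g(1-z^2)^q
	=\widetilde a\,(1-z)^m+\widetilde b\,\big((1+z)^m-(1-z)^m\big)
\end{equation}
with $\widetilde a,\widetilde b\in\Z[z,z^{-1}]$, where $0^0:=1$.

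Assume first that $g\ge1$ or $q\ge m$. Divide \eqref{eq:laurent} by $(1-z^2)^m$
and take the residue at $z=1$. The second term on the left contributes nothing.
On the right, only $\widetilde b/(1-z)^m$ contributes, and its residue is an
integer. With the substitution $z^2=1+t$, it follows that $2^{g-1}$ times the
coefficient of $t^n$ in $(2+t)^q(1+t)^{-1/2}$ is an integer. This means that
\begin{equation}
\label{eq:T}
	2^{g+q-2n-1}\,T\in\Z,\qquad
	T:=\sum_{i=0}^n(-2)^i\binom qi\binom{2n-2i}{n-i}.
\end{equation}

The exponent of $2$ in $\binom{2j}{j}$ is $\alpha(j)$. So the term $i=0$ of $T$
has exponent $\alpha(n)$. For $i\ge2$, the exponent is at least
\[
	i+\alpha(n-i)\ \ge\ i-\alpha(i)+\alpha(n)\ >\ \alpha(n).
\]
For $i=1$ it also exceeds $\alpha(n)$. Indeed, if $n$ is even then
$\alpha(n-1)\ge\alpha(n)$, and if $q$ is even then the exponent is at least
$2+\alpha(n-1)$. Thus the exponent of $2$ in $T$ is exactly $\alpha(n)$, and
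\eqref{eq:T} yields $g+q\ge2n-\alpha(n)+1$.

It remains to exclude the case $g=0$, $q<m$. Appending one Hermitian zero matrix
and using what we have shown gives $q\ge2n-\alpha(n)$. For $n\ge2$ this is at
least $m$, a contradiction. For $n=1$, the number $q$ is even and less than $2$,
so $q=0$, which is again a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:herm}}

Sufficiency is Lemma~\ref{lem:upper}(i). Conversely, let a universal rule of
type $(h,0)$ be given. Theorem~\ref{thm:mixed}(a) shows that
\begin{equation}
\label{eq:hlow}
	h\ge4n-2\alpha(n)+1 .
\end{equation}
For $n=1,2,3$ the right hand side is $3,7,9$. This is at least $\emb(n)$, by
$\emb(1)=3$ and \eqref{eq:milgram}. Now let $n\ge4$. Then $n\ge2\alpha(n)+1$,
and \eqref{eq:hlow} gives $h\ge3n+2$.

We use three published results.
\begin{enumerate}[(I)]
	\item A real vector bundle $\xi$ of rank $h$ over a closed manifold $B$ has a
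	stable cohomotopy Euler class $\gamma(\xi)\in\omega^0(B;-\xi)$. It is natural
	under pull-back, and it vanishes if $\xi$ has a section without zeros. The
	converse holds if $\dim B<2(h-1)$, cf.\ \cite[Part~II]{cj}.
	\item Let $\pi:Y\to B$ be a smooth fibre bundle of closed manifolds, with $B$
	connected. There is a transfer $\pi_!$ in twisted stable cohomotopy with
	$\pi_!\pi^*x=\pi_!(1)\,x$. The degree of $\pi_!(1)\in\omega^0(B)$ is the Euler
	characteristic of the fibre, cf.\ \cite{bg} and \cite[Part~II]{cj}.
	\item Let $M$ be a closed smooth manifold with $2h\ge3(\dim M+1)$. Suppose
	that a continuous map $G$ from the pairs of distinct points of $M$ to
	$\R^h\setminus\{0\}$ satisfies $G(y,x)=-G(x,y)$. Then $M$ embeds smoothly in
	$\R^h$, cf.\ \cite{haefliger}.
\end{enumerate}

Consider the fibre bundle
\[
	\pi:\ Y:=U(m)/\big(N(2)\times N(m-2)\big)\ \longrightarrow\
	B_m:=U(m)/\big(N(2)\times U(m-2)\big).
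\]
The base is the manifold of unordered pairs of orthogonal lines in $\C^m$, of
dimension $4n-2$. Let $\lambda$ be the real line bundle on $B_m$ associated with
the double cover by ordered pairs, and put $\xi:=\lambda^{\oplus h}$. On the
test family of Appendix~\ref{app:mixed}, the function
$f=\vec\omega'_1-\vec\omega'_2$ has no zero. It changes sign when the first two
columns are exchanged. It is invariant under all phase changes \emph{and under
all permutations of the other columns}. Hence it is a section of $\pi^*\xi$
without zeros, and $\pi^*\gamma(\xi)=0$.

The fibre $U(m-2)/N(m-2)$ is the quotient of the complete flag manifold of
$\C^{m-2}$ by a free action of a group of order $(m-2)!$. The flag manifold has
Euler characteristic $(m-2)!$, so the fibre has Euler characteristic $1$.
Elements of degree zero in $\omega^0(B_m)$ are nilpotent. By (II), $\pi_!(1)$ is
therefore a unit, and $\gamma(\xi)=0$. Since $4n-2<2(h-1)$, statement (I) gives
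a section of $\xi$ without zeros. In other words, there is a continuous
antisymmetric map $G_0$ from the ordered pairs of orthogonal lines to
$\R^h\setminus\{0\}$.

For distinct rank one projectors $P$ and $P'$, the matrix $P-P'$ has one
positive and one negative eigenvalue. The corresponding eigenlines $L_+$ and
$L_-$ are orthogonal. They depend continuously on $(P,P')$ and are exchanged
when $P$ and $P'$ are. Put $G(P,P'):=G_0(L_+,L_-)$. As $2h\ge3(2n+1)$,
statement (III) shows that $\CP^n$ embeds in $\R^h$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}

Part (b) is Lemma~\ref{lem:upper}(iii). We prove (a), using cohomology with
coefficients in $\Z/2$.

\medskip\noindent\emph{One pair of lines.}
Let $\sigma:=w_1(\lambda)\in H^1(B_m)$ and $2^{r-1}<m\le2^r$. We first recall
why
\begin{equation}
\label{eq:height}
	\sigma^{2^{r+1}-2}\neq0,
\end{equation}
cf.\ \cite{feder}. Let $E$ be the tautological bundle over the Grassmannian
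$\operatorname{Gr}_2(\C^m)$. By taking eigenlines, we identify $B_m$ with the
real projective bundle of the traceless Hermitian endomorphisms of $E$. The
splitting principle shows that this bundle of rank three has total
Stiefel--Whitney class $1+c_1(E)$. Hence $1,\sigma,\sigma^2$ is a basis of
$H^*(B_m)$ over $H^*(\operatorname{Gr}_2(\C^m))$, and $\sigma^3=c_1(E)\sigma$.
It follows that $\sigma^{2^{r+1}-2}=c_1(E)^{2^r-2}\sigma^2$. The submanifold
$\operatorname{Gr}_2(\C^{2^{r-1}+1})$ has complex dimension $2^r-2$. Its degree
is the Catalan number of index $2^{r-1}-1$, which is odd. So
$c_1(E)^{2^r-2}\neq0$, and \eqref{eq:height} follows.

\medskip\noindent\emph{Many pairs of lines.}
Let $\mu:=\lfloor m/2\rfloor$ and $Y_i:=U(m)/\big(N(2)^i\times U(m-2i)\big)$ for
$0\le i\le\mu$. Denote by $\lambda_i$, $\sigma_i$ and $E_i$ the objects that
belong to the columns $2i-1$ and $2i$. The projection $Y_i\to Y_{i-1}$ has the
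fibre $B_{m-2i+2}$. The cohomology of the fibre is generated by the restrictions
of $\sigma_i$ and of the Chern classes of $E_i$, so the Leray--Hirsch theorem
applies. By \eqref{eq:height}, the class $\sigma_i^{\beta_i}$ is non-zero on the
fibre, and can be taken as a member of a basis of $H^*(Y_i)$ over
$H^*(Y_{i-1})$. Induction on $i$ gives
\begin{equation}
\label{eq:product}
	\sigma_1^{\beta_1}\cdots\sigma_\mu^{\beta_\mu}\neq0
	\quad\text{in }H^*(Y_\mu).
\end{equation}

\medskip\noindent\emph{A model in which all pairs of matrices fail.}
Suppose that $k_1+2k_2\le\beta(m)$. Give weight two to the pairs of complex
symmetric matrices and weight one to the other pairs. Since all $\beta_i$ are
even, we can divide the list into $\mu$ groups such that the $i$-th group has
weight at most $\beta_i$.

Evaluate the list on the test family of Appendix~\ref{app:mixed}. To each pair
of matrices in the $i$-th group we attach the function $\delta_{2i-1,2i}$ of
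\eqref{eq:delta}. It is continuous in $U$, and it changes sign when the columns
$2i-1$ and $2i$ are exchanged. It is not affected by permutations or phase
changes of the other columns.

For a pair of weight one, this function is real and invariant under all phase
changes. It is a section of $\lambda_i$ over $Y_\mu$. For a pair of weight two,
multiplying the two columns by $z_1$ and $z_2$ multiplies it by $(z_1z_2)^{-2}$.
It is then a section of the real plane bundle
$\lambda_i\otimes_\R(\det E_i)^{2}$, whose top Stiefel--Whitney class is
$\sigma_i^2+2c_1(E_i)=\sigma_i^2$.

Together, these functions form a section of a vector bundle whose top
Stiefel--Whitney class divides \eqref{eq:product}, and is therefore non-zero.
Hence they have a common zero $U$. By Lemma~\ref{lem:pair}, no pair of the list
has an essentially unique joint diagonalizer in the model $\vec w=U\vec s$. Thus
a universal list satisfies $k_1+2k_2>\beta(m)$.

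\medskip\noindent\emph{The size of $\beta(m)$.}
Put $\varphi(j):=2^{\lceil\log_2j\rceil}$. Then
$\beta_i\ge\varphi(m-2i+2)+\varphi(m-2i+1)-2$, and so
$\beta(m)\ge\sum_{j=1}^m\varphi(j)-m$. The last sum equals $(2m^2+1)/3$ when $m$
is a power of two, and it is an affine function of $m$ between consecutive
powers of two. By convexity it is at least $(2m^2+1)/3$ for all $m$. This proves
the second inequality in \eqref{eq:list}. Finally, $\beta(2)=2$, $\beta(3)=6$
and $\beta(5)=20$, which gives the exact values in Corollary~\ref{cor:put}. \qed

\begin{thebibliography}{99}

\bibitem{afsari} B.~Afsari, ``Sensitivity analysis for the problem of matrix
joint diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, 2008.

\bibitem{ah} M.~F. Atiyah and F.~Hirzebruch, ``Quelques th\'eor\`emes de
non-plongement pour les vari\'et\'es diff\'erentiables,'' \emph{Bull. Soc. Math.
France}, vol.~87, 1959.

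\bibitem{bg} J.~C. Becker and D.~H. Gottlieb, ``The transfer map and fiber
bundles,'' \emph{Topology}, vol.~14, 1975.

\bibitem{jade} J.-F. Cardoso and A.~Souloumiac, ``Blind beamforming for
non-Gaussian signals,'' \emph{IEE Proc. F}, vol.~140, 1993.

\bibitem{cj} M.~C. Crabb and I.~M. James, \emph{Fibrewise Homotopy Theory}.
Springer, 1998.

\bibitem{ek} J.~Eriksson and V.~Koivunen, ``Complex random vectors and ICA
models: Identifiability, uniqueness, and separability,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, 2006.

\bibitem{fty} M.~Farber, S.~Tabachnikov, and S.~Yuzvinsky, ``Topological
robotics: Motion planning in projective spaces,'' \emph{Int. Math. Res. Not.},
no.~34, 2003.

\bibitem{feder} S.~Feder, ``The reduced symmetric product of projective spaces
and the generalized Whitney theorem,'' \emph{Illinois J. Math.}, vol.~16, 1972.

\bibitem{gvx} N.~Goyal, S.~Vempala, and Y.~Xiao, ``Fourier PCA and robust tensor
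decomposition,'' in \emph{Proc. ACM STOC}, 2014.

\bibitem{haefliger} A.~Haefliger, ``Plongements diff\'erentiables dans le
domaine stable,'' \emph{Comment. Math. Helv.}, vol.~37, 1962/63.

\bibitem{hk} H.~He and D.~Kressner, ``Randomized joint diagonalization of
symmetric matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~45, 2024.

\bibitem{hmw} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, ``Quantum tomography
under prior information,'' \emph{Commun. Math. Phys.}, vol.~318, 2013.

\bibitem{ks} M.~Kleinsteuber and H.~Shen, ``Uniqueness analysis of non-unitary
matrix joint diagonalization,'' \emph{IEEE Trans. Signal Process.}, vol.~61,
2013. Theorem numbers refer to the arXiv preprint.

\bibitem{milgram} R.~J. Milgram, ``Immersing projective spaces,'' \emph{Ann. of
Math.}, vol.~85, 1967.

\bibitem{oja} H.~Oja, S.~Sirki\"a, and J.~Eriksson, ``Scatter matrices and
independent component analysis,'' \emph{Austrian J. Statist.}, vol.~35, 2006.

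\bibitem{segal} G.~Segal, ``Equivariant $K$-theory,'' \emph{Publ. Math.
IH\'ES}, vol.~34, 1968.

\bibitem{smale} S.~Smale, ``On the topology of algorithms, I,'' \emph{J.
Complexity}, vol.~3, 1987.

\bibitem{wx} Y.~Wang and Z.~Xu, ``Generalized phase retrieval: Measurement
number, matrix recovery and beyond,'' \emph{Appl. Comput. Harmon. Anal.},
vol.~47, 2019.

\bibitem{yeredor} A.~Yeredor, ``Blind source separation via the second
characteristic function,'' \emph{Signal Process.}, vol.~80, 2000.

\end{thebibliography}

\end{document}
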